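# Shannon Information and Linear Decoding in the Pooled Spike Train of Independent Refractory Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal decoder of non-Poisson neurons weights each spike by the recent history of the cell that fired it. We ask what remains when that cell is unknown, so that only the superposition of $n$ spike trains is observed, with unlimited temporal precision. Our neurons are conditionally independent and may be heterogeneous. They have an absolute refractory period, finite memory, and bounded smooth intensities that stay away from zero outside the refractory period. We prove that the Fisher information in the pooled train exceeds that available to linear statistics by at most a fraction $C/n$ of the information in the sorted trains, for every stimulus and every recording length $T$. For gain $n^{-1/2}$ and Gaussian stimuli with bounded power and spectrum, the linear-reconstruction lower bound on the Shannon information is then exact to within $CT/n$, and an explicit linear decoder is optimal to the same order. For identical neurons with a multiplicative gain, pooling asymptotically preserves the Fisher information at zero input if and only if the intensity is affine in the past spikes. Among renewal neurons this singles out the Poisson neuron with dead time. Others can lose nearly all of their low-frequency information.

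## Introduction

Spike trains are often available only after they have been added together. An electrode records multi-unit activity, and a downstream cell may sum its inputs without regard to their origin. Decoders that skip spike sorting can work well in practice [23, 20, 10], but it is hard to say how much information an unsorted train contains. Its likelihood is a sum over all assignments of spikes to neurons, and refractoriness prevents this sum from factorizing.

Two lines of work bear on the problem. The first assumes that the assignment is known. Toyoizumi, Aihara and Amari [19] studied the Fisher information of spike-based decoding in refractory populations. Rahnama Rad and Paninski [15] considered $n$ neurons with gain $n^{-1/2}$, an "intermediate" regime in which the total information stays finite. They found that the population acts as a Gaussian channel, and that a weakly coupled non-Poisson population is as informative as a matched Poisson one. Their sufficient statistic uses each neuron's own history, so in general it cannot be computed from pooled data.

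The second line treats the pooled train through its first two moments. The superposition of many refractory trains is not Poisson [14, 8], and its spectrum and linear response determine a signal-to-noise ratio [17]. Linear reconstruction gives the familiar coherence lower bound on the information rate [2, 3]. A central limit theorem suggests that this bound should become tight, but cannot prove it. For instance, let each neuron follow every spike by a second one at an exact lag peculiar to that neuron. The pooled train is still asymptotically Gaussian, yet it can be sorted without error. Distributional approximations for superpositions [5] do not control such information either, and results on the Fisher information lost through unknown associations [11] concern other observation models.

Here we prove that, for independent refractory neurons with bounded intensities and finite memory, the fine structure of the pooled train adds only $O(1/n)$ to the information in its linear statistics. The error is uniform per unit time, so the result applies to information rates at fixed $n$. The closest mathematical precedent is the $O(1/n)$ Fisher-information central limit theorem of Johnson and Barron [12], which builds on Brown [4] and concerns sums of real variables satisfying a Poincaré inequality. We borrow their projection scheme. The new ingredient is an inequality for two spike trains whose constant does not grow with their length.

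## Likelihood of the pooled train: arbitrary stimuli

Let $\theta\in L^2([0,T];\mathbb R^d)$ be the stimulus, set to zero outside $[0,T]$. Given $\theta$, the spike trains $r_1,\dots,r_n$, $n\ge2$, are independent, with conditional intensities

$$\lambda_i(t)=f_i[\epsilon\theta_t\mid H_i(t)],\qquad \epsilon=n^{-1/2}.\tag{1}$$

The history $H_i(t)$ is the set of ages $t-s$ of the neuron's own spikes $s\in[t-m,t)$. Throughout we assume the following, with constants $0<\tau\le m$, $0<\lambda_-\le\lambda_+$ and $B$.

* **(A1)** $f_i=0$ if the neuron has fired in the last $\tau$ time units. Otherwise $\lambda_-\le f_i\le\lambda_+$.
* **(A2)** $f_i[\,\cdot\mid H]$ is $C^2$, with first and second derivatives bounded by $B$.

This includes generalized linear models with cell-specific stimulus weights and post-spike filters, and a smooth saturating nonlinearity. Each train is obtained by thinning a Poisson process of rate $\lambda_+$ on $\mathbb R$. Any gap of length $m$ in that process empties the history, so the construction is unique and the neurons are stationary before time $0$. The decoder knows the $f_i$ and observes only

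$$Y=r_1+\dots+r_n\quad\text{on }[0,T].$$

Constants $c,C>0$ depend only on $\tau,m,\lambda_\pm,B,d$ and on the stimulus bound $\sigma$ when one is assumed. They never depend on $n$ or $T$. We write $\|\cdot\|$ for $L^2$ and operator norms.

A *linear statistic* is $y(g)=n^{-1/2}\int g\,dY$, with $g\in L^2[0,T]$. The score of the sorted trains in a direction $\phi$ is

$$U_\phi=\epsilon\sum_i\int_0^T\phi_t\cdot\frac{\nabla f_i}{f_i}\,\big(dr_i-\lambda_i\,dt\big).\tag{2}$$

Define the noise covariance $S(\theta)$ and the response operator $R(\theta)$ by

$$\langle g,S(\theta)g\rangle=\operatorname{Var}_\theta y(g),\qquad \langle g,R(\theta)\phi\rangle=\operatorname{Cov}_\theta\big(y(g),U_\phi\big)=\partial_\alpha E_{\theta+\alpha\phi}\,y(g)\big|_{\alpha=0}.\tag{3}$$

We need two lemmas, both proved in the appendix. The first is a routine consequence of finite memory.

**Lemma 1.** *Each of $S(\theta)$ and $R(\theta)$ is a multiplication operator plus an integral operator. For every $\theta$, the multipliers are bounded by $C$, the kernels are bounded by $Ce^{-c|t-s|}$, and $S(\theta)\ge c$.*

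*If $\theta$ is random with $E|\theta_t|^2\le\sigma^2$ for all $t$, then the multipliers and kernels differ from their values at $\theta=0$ by at most $C\epsilon$ and $C\epsilon e^{-c|t-s|}$ respectively, in root mean square. In particular, for $X=S,R,R^*$ and every fixed $v$,*

$$E\|(X(\theta)-X(0))v\|^2\le C\epsilon^2\|v\|^2.\tag{4}$$

The second says that a function of two pooled trains can be nearly additive across the two neurons only by being nearly linear in the spikes.

**Lemma 2.** *Fix $\theta$. Let $F$ be a square-integrable function of $r_1+r_2$ on $[0,T]$, and write*

$$F=EF+h^1(r_1)+h^2(r_2)+q(r_1,r_2),\qquad h^i=E[F\mid r_i]-EF.$$

*There is a $g\in L^2[0,T]$, determined by $h^2$ and the law of $r_2$ alone, such that*

$$\operatorname{Var}\Big(h^1-\int g\,dr_1\Big)+\operatorname{Var}\Big(h^2-\int g\,dr_2\Big)\le C\|q\|^2.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto the centered linear statistics, which form a closed space because $S\ge c$. The score of the pooled train is $E_\theta[U_\phi\mid Y]$. Thus the three Fisher information operators $J^{\rm sort}$, $J^{\rm pool}$ and $J^{\rm lin}$ have the quadratic forms $\|U_\phi\|^2$, $\|E[U_\phi|Y]\|^2$ and $\|\Pi U_\phi\|^2$. Explicitly, $J^{\rm lin}=R^*S^{-1}R$. The operator $J^{\rm sort}\le C$ is multiplication by $n^{-1}\sum_iE[\nabla f_i\nabla f_i^T/f_i]$, which is the information found in [15].

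**Theorem 1.** *Assume (A1) and (A2). For every $n\ge2$, $T$ and $\theta$, and every centered square-integrable sum $U=\sum_iU_i(r_i)$,*

$$\big\|E[U\mid Y]-\Pi U\big\|^2\le\frac Cn\,\|U-\Pi U\|^2.\tag{6}$$

*Consequently*

$$J^{\rm lin}(\theta)\le J^{\rm pool}(\theta)\le J^{\rm lin}(\theta)+\frac Cn\big(J^{\rm sort}(\theta)-J^{\rm lin}(\theta)\big).\tag{7}$$

*The order $1/n$ in (6) cannot be improved.*

*Proof.* Put $w=U-\Pi U$ and $G=E[w|Y]=E[U|Y]-\Pi U$. The Hoeffding decomposition [21, Ch. 11] writes $G$ as an orthogonal sum

$$G=\sum_ih^i(r_i)+\sum_{i<k}q^{ik}(r_i,r_k)+\cdots.$$

Since $\sum_{i<k}\|q^{ik}\|^2\le\|G\|^2$, some index $k$ has $\sum_{i\ne k}\|q^{ik}\|^2\le2\|G\|^2/n$. For $i\neq k$, independence makes $E[G|r_i,r_k]=h^i+h^k+q^{ik}$ a function of $r_i+r_k$. Apply Lemma 2 with neuron $k$ in the second position. It gives the same $g$ for all $i$, so

$$\operatorname{Var}\Big(\sum_ih^i-\int g\,dY\Big)=\sum_i\operatorname{Var}\Big(h^i-\int g\,dr_i\Big)\le\frac Cn\|G\|^2.$$

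Now $w$ is a centered sum of single-neuron terms and is orthogonal to linear statistics. Hence

$$\|G\|^2=E[wG]=E\Big[w\Big(\sum_ih^i-\int g\,dY\Big)\Big]\le\|w\|\,(C/n)^{1/2}\,\|G\|.$$

This proves (6), and (7) follows by Pythagoras' theorem.

For sharpness, take identical neurons, $\theta=0$ and a fixed $T>\tau$. Let $N_i$ be the centered spike count, and let $U_i$ be the residual of $N_i^2$ after projection onto constants and linear statistics of $r_i$. It is nonzero, because patterns with zero, one and two spikes all occur. Then $\Pi U=0$ and $\|U\|^2=n\|U_1\|^2$. The statistic $Z=(\sum_iN_i)^2$ is a function of $Y$, with $E[UZ]=n\|U_1\|^2$ and $\|Z\|=O(n)$. So $\|E[U|Y]\|$ stays bounded away from zero. ∎

Since $\theta$ is arbitrary, Theorem 1 does not require the input $\epsilon\theta$ to be weak.

## Likelihood of the pooled train: the intermediate regime

We now keep $\theta$ of order one. Write $R_0=R(0)$ and $S_0=S(0)$, and define

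$$J=R_0^*S_0^{-1}R_0,\qquad \langle\phi,\Delta\rangle=(y-E_0y)\big(S_0^{-1}R_0\phi\big).\tag{8}$$

These replace the information matrix and the sufficient statistic of [15]. They depend only on the spontaneous rate, covariance and linear response of the pooled train.

**Proposition 1.** *For fixed $T$ and a fixed bounded $\theta$, the log-likelihood ratio $L_\theta$ of $Y$ against the zero stimulus satisfies*

$$E_0\Big|L_\theta-\langle\theta,\Delta\rangle+\tfrac12\langle\theta,J\theta\rangle\Big|=O(n^{-1/2}).\tag{9}$$

*If $\langle\theta,J\theta\rangle$ converges as $n\to\infty$, then under the zero stimulus $\langle\theta,\Delta\rangle$ is asymptotically centered normal with the limiting variance.*

*Proof.* Let $g_\alpha=S(\alpha\theta)^{-1}R(\alpha\theta)\theta$ for $0\le\alpha\le1$. By (6), $\partial_\alpha L_{\alpha\theta}$ equals $(y-E_{\alpha\theta}y)(g_\alpha)$ up to $O(\epsilon)$ in $L^2(P_{\alpha\theta})$. Lemma 1 gives $\|g_\alpha-g_0\|=O(\epsilon)$ and

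$$(E_{\alpha\theta}y-E_0y)(g_0)=\int_0^\alpha\langle g_0,R(\beta\theta)\theta\rangle\,d\beta=\alpha\langle\theta,J\theta\rangle+O(\epsilon).$$

So $\partial_\alpha L_{\alpha\theta}=\langle\theta,\Delta\rangle-\alpha\langle\theta,J\theta\rangle+O(\epsilon)$ in $L^2(P_{\alpha\theta})$.

For one neuron with intensities $\lambda^0$ and $\lambda^\alpha$, the squared ratio $(dP_0/dP_{\alpha\theta})^2$ is a mean-one likelihood ratio times $\exp\int(\lambda^0-\lambda^\alpha)^2/\lambda^\alpha$. For the population its expectation is therefore at most $\exp(B^2\|\theta\|^2/\lambda_-)$. By Cauchy–Schwarz the error is also $O(\epsilon)$ in $L^1(P_0)$, and integration over $\alpha$ gives (9).

Finally, the multiplier of $S_0$ is at least $\lambda_-e^{-\lambda_+\tau}$, so $S_0g_0=R_0\theta$ and Lemma 1 show that $g_0$ is uniformly bounded. Each neuron thus contributes $O(\epsilon)$ to $\langle\theta,\Delta\rangle$, and Lindeberg's theorem applies. ∎

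Local asymptotic normality alone does not give information rates, because its error is not controlled as $T$ grows. For these we return to Theorem 1. Let $\theta$ be a centered Gaussian process with covariance operator $\Sigma$. For a bounded operator $K\ge0$ put

$$\mathcal I(K)=\tfrac12\log\det\big(1+\Sigma^{1/2}K\Sigma^{1/2}\big),\qquad \mathcal M(K)=\operatorname{tr}\Sigma\big(1+\Sigma^{1/2}K\Sigma^{1/2}\big)^{-1}.$$

Let $I_{\rm lin}$ be the mutual information of a jointly Gaussian pair with the same covariances as $(\theta,y)$. This is the linear-reconstruction bound, the finite-window form of the coherence bound. Also define the linear decoder

$$\hat\theta_\Delta=\Sigma(1+J\Sigma)^{-1}\Delta=W_0(y-E_0y),\qquad W_0=\Sigma R_0^*(R_0\Sigma R_0^*+S_0)^{-1}.$$

Here $W(y-E_0y)$ denotes the random function whose inner product with $\phi$ is $(y-E_0y)(W^*\phi)$.

**Theorem 2.** *Assume (A1) and (A2), and let $\theta$ be centered Gaussian with $E|\theta_t|^2\le\sigma^2$ and $\|\Sigma\|\le\sigma^2$. For all $n\ge2$ and all $T$,*

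$$0\le I(\theta:Y)-I_{\rm lin}\le\frac{CT}n,\qquad \big|I(\theta:Y)-\mathcal I(J)\big|\le\frac{CT}{\sqrt n},\tag{10}$$

$$E\big\|\hat\theta_\Delta-E[\theta\mid Y]\big\|^2\le\frac{CT}n.\tag{11}$$

*Proof.* We bound the information on both sides in terms of one operator,

$$\bar J=\bar R^*\bar S^{-1}\bar R,\qquad \bar R=ER(\theta),\quad\bar S=ES(\theta).$$

Note that $\mathcal I$ is increasing and $\mathcal M$ is decreasing. Differentiation in $\delta\ge0$ gives

$$\mathcal I(K+\delta)-\mathcal I(K)\le\tfrac\delta2\operatorname{tr}\Sigma\le C\delta T,\qquad \mathcal M(K)-\mathcal M(K+\delta)\le\delta\operatorname{tr}\Sigma^2\le C\delta T.\tag{12}$$

*Average Fisher information.* Fix $\phi$, and put $g=\bar S^{-1}\bar R\phi$ and $e=R(\theta)\phi-S(\theta)g$. Then $Ee=0$, and $E\|e\|^2\le C\|\phi\|^2/n$ by (4). Take expectations in

$$\langle\phi,J^{\rm lin}(\theta)\phi\rangle=\langle g,S(\theta)g\rangle+2\langle g,e\rangle+\langle e,S(\theta)^{-1}e\rangle$$

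and use (7). The result is $EJ^{\rm pool}(\theta)\le\bar J+C/n$.

*Upper bound on information.* We use the argument behind the inequalities of Efroimovich and van Trees [9, 22, 1]. Write $\theta=\sum_l\xi_l\Sigma^{1/2}e_l$, with $(e_l)$ an orthonormal basis and $\xi_l$ independent standard normal variables. Let $A_k$ be the leading $k\times k$ block of $\Sigma^{1/2}EJ^{\rm pool}(\theta)\Sigma^{1/2}$.

The gradient of the log posterior density of $\xi^{(k)}=(\xi_1,\dots,\xi_k)$ is $-\xi^{(k)}$ plus the conditional mean of the corresponding scores given $(\xi^{(k)},Y)$. These two terms are uncorrelated, so the average Fisher matrix of the posterior is at most $1+A_k$. A density with Fisher matrix $\mathcal J$ has entropy at least $\frac12\log\det(2\pi e\mathcal J^{-1})$ [18] and covariance at least $\mathcal J^{-1}$. Both bounds are convex in $\mathcal J$. Hence

$$I(\xi^{(k)}:Y)\le\tfrac12\log\det(1+A_k),\qquad E\operatorname{Cov}(\xi^{(k)}|Y)\ge(1+A_k)^{-1}.$$

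Letting $k\to\infty$, we get

$$I(\theta:Y)\le\mathcal I(\bar J+C/n),\qquad E\|\theta-E[\theta|Y]\|^2\ge\mathcal M(\bar J+C/n).$$

*Linear reconstruction.* The map $\theta\mapsto E_\theta y(g)$ is Lipschitz with gradient $R(\theta)^*g$. Gaussian integration by parts shows that the cross-covariance of $y$ with $\theta$ is $\bar R\Sigma$. The variance of $E_\theta y(g)$ is therefore at least $\|\Sigma^{1/2}\bar R^*g\|^2$. By the Gaussian Poincaré inequality and (4), it is at most

$$E\|\Sigma^{1/2}R(\theta)^*g\|^2\le\|\Sigma^{1/2}\bar R^*g\|^2+C\|g\|^2/n.$$

So the covariance of $y$ is $\bar R\Sigma\bar R^*+N$, with $\bar S\le N\le\bar S+C/n$. Put $K=\bar R^*N^{-1}\bar R$, so that $\bar J-C/n\le K\le\bar J$. Then $I_{\rm lin}=\mathcal I(K)$, and the optimal linear estimate

$$\hat\theta=W(y-Ey),\qquad W=\Sigma\bar R^*(\bar R\Sigma\bar R^*+N)^{-1},$$

has mean square error $\mathcal M(K)$.

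Choose $(e_l)$ to diagonalize $\Sigma^{1/2}K\Sigma^{1/2}$, with eigenvalues $a_l$. The linear estimate of $\xi_l$ has error variance $(1+a_l)^{-1}$. The Gaussian maximum-entropy bound then gives $I(\xi^{(k)}:Y)\ge\frac12\sum_{l\le k}\log(1+a_l)$, and hence $I(\theta:Y)\ge\mathcal I(K)$.

*Conclusion.* With (12), these bounds prove the first part of (10). They also give $E\|\hat\theta-E[\theta|Y]\|^2\le CT/n$, since this quantity is the difference of the two mean square errors. By (4), $\|K-J\|\le C\epsilon$, which proves the second part of (10).

It remains to compare $\hat\theta$ with $\hat\theta_\Delta$. The difference $W-W_0$ is $\Sigma$ times an operator of norm $O(\epsilon)$, so its squared Hilbert–Schmidt norm is at most $CT/n$. The covariance of $y$ is bounded. Finally, $E\theta=0$ and Lemma 1 give

$$|(Ey-E_0y)(g)|=\Big|\int_0^1E\langle g,(R(\alpha\theta)-R_0)\theta\rangle\,d\alpha\Big|\le C\epsilon\int|g|\le C\epsilon\sqrt T\,\|g\|.$$

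Thus $E\|\hat\theta-\hat\theta_\Delta\|^2\le CT/n$, and (11) follows. ∎

**Example: stationary stimuli and the information rate**

The operators $S_0$ and $R_0$ are restrictions to $[0,T]$ of convolution operators. Their symbols are the spontaneous power spectrum $s(\omega)\ge c$ and the $1\times d$ susceptibility $\chi(\omega)$, each averaged over the $n$ neurons.

**Corollary 1.** *In Theorem 2, let $\theta$ be the restriction of a stationary process with spectral density matrix $\hat\Sigma(\omega)\le\sigma^2$. Then*

$$\limsup_{T\to\infty}\left|\frac{I(\theta:Y)}T-\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\frac{\chi(\omega)\hat\Sigma(\omega)\chi(\omega)^*}{s(\omega)}\Big)d\omega\right|\le\frac C{\sqrt n}.\tag{13}$$

This is (10) combined with a Szegő-type limit for $\mathcal I(J)/T$, which we verify in the appendix. The limit in $T$ is taken at fixed $n$, so no assumption is needed on the relative sizes of the population and the recording.

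## The cost of pooling: non-Poisson effects

Pooling obviously loses information when neurons differ in their tuning. To isolate the effect of spike history, take identical neurons with $d=1$ and

$$f[u\mid H]=\gamma(u)\rho(H),\qquad\gamma(0)=\gamma'(0)=1,$$

subject to (A1) and (A2). An exponential gain, smoothly clipped far from the origin, is an example. If $\nu$ is the spontaneous firing rate, then $J^{\rm sort}(0)=\nu$, exactly as for Poisson neurons of the same rate. By Theorem 1, the fraction of this information that survives pooling at frequency $\omega$, for large populations and long recordings, is

$$\eta(\omega)=\frac{|\chi(\omega)|^2}{\nu\,s(\omega)}.$$

Call a spike pattern or a history *admissible* if its points are more than $\tau$ apart.

**Theorem 3.** *In this model $\eta\le1$, and $\eta(\omega)\to1$ as $|\omega|\to\infty$. Moreover, $\eta\equiv1$ if and only if there is a function $k$ such that, for almost every admissible history,*

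$$\rho(H)=\rho(\emptyset)+\sum_{a\in H}k(a).\tag{14}$$

*For renewal neurons, this holds if and only if the hazard is constant almost everywhere after the refractory period.*

*Proof.* Consider one stationary neuron on the whole line. For compactly supported $\phi$, the score $\int\phi\,(dr-\rho\,dt)$ has variance $\nu\|\phi\|^2$. Its projection onto linear statistics has variance $\frac\nu{2\pi}\int\eta|\hat\phi|^2$. The function $\eta$ is continuous, so $\eta\le1$, with equality everywhere exactly when all these scores are linear. This is the case under (14). Both $\chi$ and $s$ tend to $\nu$ at infinity, by Lemma 1 and the Riemann–Lebesgue lemma.

Conversely, suppose that $\eta\equiv1$, and let $\phi$ be supported in $[0,1]$. Then $V(r)=\int\phi(t)\rho(H(t))\,dt$ is a constant plus a centered linear statistic with some weight $g\in L^2(\mathbb R)$. It depends only on the spikes in $[-m,1]$.

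Condition on the spikes outside this interval, on the event that none lies within $m$ of it. Every admissible pattern $x$ inside then has positive density, and the empty pattern has positive probability. So $V(x)=V(\emptyset)+\sum_{s\in x}g(s)$ for almost every $x$. One-spike patterns identify $g(s)=\int\phi(t)k(t-s)\,dt$, where $k(a)=\rho(\{a\})-\rho(\emptyset)$ on $(0,m]$ and $k=0$ elsewhere. Letting $\phi$ run through a countable dense set gives (14).

For a renewal neuron, $\rho(\{a,a'\})=\rho(\{a\})$ when $a'>a+\tau$. Then (14) forces $k(a')=0$ for almost every $a'>\tau$, so the hazard is constant there. Conversely, a neuron with dead time and constant hazard satisfies (14) with $k=-\rho(\emptyset)1_{(0,\tau]}$, since at most one age lies in $(0,\tau]$. ∎

**Example: renewal neurons at low frequencies**

Let $X$ be an interspike interval and $\bar P(a)=P(X>a)$. A constant input $u$ changes the survival function to $\bar P^{\gamma(u)}$ and the rate to $1/\int\bar P^{\gamma(u)}$. Differentiation gives $\chi(0)=-\nu^2\int\bar P\log\bar P$. Since $s(0)=\nu^3\operatorname{Var}X$ [6],

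$$\eta(0)=\frac{\big(\int_0^\infty\bar P\log\bar P\,da\big)^2}{\operatorname{Var}X}.$$

The numerator is the square of the cumulative residual entropy of $X$ [16].

Take the hazard to be $1$ on $(\tau,\tau+b]$ and $\Lambda$ afterwards. As $\Lambda\to\infty$, $X$ tends to $\tau+\min(X_0,b)$ with $X_0$ standard exponential. For small $b$, the absolute value of the integral is then asymptotic to $b^2/2$, and the variance to $b^3/3$. So $\eta(0)\sim3b/4$. Neurons with an increasing hazard can therefore keep an arbitrarily small fraction of their Fisher information about slow stimuli.

These results show that the equivalence with Poisson populations found in [15] depends on knowing which cell fired. Identical Poisson neurons lose nothing when pooled, while renewal neurons with the same sorted information can lose almost all of it at low frequencies. Apart from their weak coupling and unclipped gain, the neurons simulated in [15] are of the dead-time type, which by Theorem 3 is the one renewal type that can be pooled at no cost.

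Our proofs leave several matters open. They use conditional independence, so they do not cover the weakly coupled networks treated in [15] for sorted data. The constants deteriorate quickly as the memory grows relative to the refractory period and the mean interval, and we do not claim that they are useful at experimental values of $n$. It would be interesting to find how large $n$ must be for very regular neurons, whose spikes can be partly sorted by timing alone.

## Appendix

Divide time into blocks $((j-1)m,jm]$, $j\in\mathbb Z$, and let $\mathcal F_j$ be generated by the spikes up to time $jm$. For each neuron and each fixed stimulus, the block patterns form a Markov chain. Whatever the past, the next block is empty with probability at least $p=e^{-\lambda_+m}$.

Each transition kernel thus has the form $P=p\delta_\emptyset+(1-p)P'$. For any initial law $\mu$ and any $\Phi$ with $\mu P\Phi=0$,

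$$\operatorname{Var}_\mu(P\Phi)\le(1-p)^2\mu P'\Phi^2\le(1-p)\,\mu P\Phi^2.$$

Iterating, for any function $\Phi$ of block $j+L$,

$$\operatorname{Var}E[\Phi\mid\mathcal F_j]\le(1-p)^L\operatorname{Var}\Phi.\tag{15}$$

The same holds conditionally on $\mathcal F_{j-1}$.

**Proof of Lemma 1**

The operators are averages of single-neuron operators, so we treat one neuron with input $u=\epsilon\theta$.

*Lower bound.* Given the odd blocks, the even blocks are independent. Both neighbors of an even block are empty with probability at least $p^2$. On that event, the block is empty with conditional probability at least $p^2$, and it holds a single spike at $t$ with conditional density at least $\lambda_-p^2$. Its contribution to $E\operatorname{Var}(\int g\,dr\mid\text{odd blocks})$ is therefore at least $\lambda_-p^6$ times the integral of $g^2$ over the block. Summing, and repeating with the parities exchanged, gives $S\ge\lambda_-p^6/2$.

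*Kernels.* Let $P_{s,t}$ be the transition operator of the history. Two copies driven by the same Poisson process merge at its first gap of length $m$. So the oscillation (supremum minus infimum) satisfies $\operatorname{osc}P_{s,t}\Phi\le Ce^{-c(t-s)}\operatorname{osc}\Phi$.

Let $H^+$ be $H$ with a spike just added. Put $\partial\Phi(H)=\Phi(H^+)-\Phi(H)$ and $F_{s,t}=P_{s,t}f[u_t|\cdot]$. The martingale $s\mapsto F_{s,t}(H(s))$ ends at $\lambda(t)$ and jumps by $\partial F_{s,t}$ at spikes. It follows that the multipliers of $S$ and $R$ are $E\lambda(t)$ and $E\nabla f[u_t|H(t)]^T$. For $s<t$ their kernels are

$$E\Big[\lambda(s)\big\{F_{s,t}(H(s)^+)-EF_{s,t}(H(s))\big\}\Big],\qquad E\Big[\nabla f[u_s|H(s)]^T\,\partial F_{s,t}(H(s))\Big].$$

The first is extended symmetrically, and the second vanishes for $s>t$. Both are bounded by $C\operatorname{osc}F_{s,t}\le Ce^{-c(t-s)}$.

*Dependence on the stimulus.* Mark zero-input quantities with a superscript $0$. Duhamel's formula reads

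$$(P_{s,t}-P^0_{s,t})\Phi=\int_s^tP_{s,v}\Big[\big(f[u_v|\cdot]-f[0|\cdot]\big)\,\partial P^0_{v,t}\Phi\Big]dv.$$

It gives

$$\operatorname{osc}(F_{s,t}-F^0_{s,t})\le Ce^{-c(t-s)}\Big(|u_t|+\int_s^t|u_v|\,dv\Big).$$

It also shows that the laws of $H(s)$ with and without input differ in total variation by at most $C\int_0^se^{-c(s-v)}|u_v|\,dv$. Replace the factors in the multipliers and kernels one at a time, using these bounds and (A2). Since $u_v$ has root mean square at most $\epsilon\sigma$, the stated estimates follow after decreasing $c$. Minkowski's inequality and Young's convolution inequality then give (4). ∎

**Proof of Lemma 2**

*Inserting and deleting spikes.* For a single train $r$, let $A_t$ be the event that there is no spike in $[t-\tau,t+\tau]$. Its probability is at least $e^{-2\lambda_+\tau}$. On $A_t$ put $D_th(r)=h(r+\delta_t)-h(r)$.

Given the past, the spikes in a bounded interval have density $\prod_{t\in r}\lambda(t)\exp(-\int\lambda)$. An admissible insertion at $t$ changes the intensity only on $(t,t+m]$, which holds at most $1+m/\tau$ spikes. So it multiplies the density by a factor in $[1/C,C]$. This gives the following form of the Georgii–Nguyen–Zessin identity [7]: for $\Phi\ge0$ and a bounded interval $I$,

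$$\frac1C\int_IE[\Phi(t,r);A_t]\,dt\le E\sum_{t\in r\cap I}\Phi(t,r-\delta_t)\le C\int_IE[\Phi(t,r);A_t]\,dt.\tag{16}$$

Applying the first inequality once, and iterating the second, we obtain

$$\int_IE[\Phi(r+\delta_t);A_t]\,dt\le C\Big(1+\frac{|I|}\tau\Big)E\Phi(r),\qquad E\sum_{x\subseteq r\cap I}\Phi(r-x)\le e^{C|I|}E\Phi(r).\tag{17}$$

In particular, these operations preserve almost-sure identities.

*Choice of $g$.* Let $A^i_t$ be the event $A_t$ for neuron $i$, and set

$$g(t)=E[D_th^2\mid A^2_t].$$

This vanishes outside $[0,T]$ and is square-integrable by (17). Subtracting $\int g\,d(r_1+r_2)$ from $F$ subtracts the corresponding centered linear statistics from $h^1$ and $h^2$, and leaves $q$ unchanged. We may therefore assume that $E[D_th^2;A^2_t]=0$ for almost every $t$. We must show that $\operatorname{Var}h\le C\|q\|^2$ for $h=h^1$ and $h=h^2$.

Fix an integer $L\geq 1$ with $2(L+1)(1-p)^L\le\frac12$. From now on, a subscript $j$ on $F$, $h$ or $q$ denotes conditional expectation given $\mathcal F_j$. For each $j$, let $I_j$ be the union of blocks $j,\dots,j+L-1$, and put

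$$k=j+L,\qquad Q=q_k-q_{j-1}.$$

*Moving one spike.* As a function of the two pasts, $F_k$ depends only on their sum and on the two patterns in block $k$. A spike at $t\in I_j$ is not in block $k$. So on $A^1_t\cap A^2_t$,

$$F_k(r_1+\delta_t,r_2)=F_k(r_1,r_2+\delta_t).$$

Since $q_{j-1}$ does not depend on the spikes in $I_j$, this says that

$$D_th^1_k(r_1)-D_th^2_k(r_2)=Q(r_1,r_2+\delta_t)-Q(r_1+\delta_t,r_2).$$

Square this identity, take its expectation on $A^1_t\cap A^2_t$, and integrate over $t\in I_j$. By (17), the right side gives at most $C\|Q\|^2$.

On the left, $A^2_t$ belongs to $\mathcal F_k$. Also $D_th^2_k=E[D_th^2|\mathcal F_k]$ on $A_t^2$, because the inserted spike does not affect the law of the future after block $k$. Hence $E[D_th^2_k;A^2_t]=0$, and the cross term vanishes by independence. Using the lower bound on $P(A_t)$, we get for both $h=h^1$ and $h=h^2$

$$\int_{I_j}E[(D_th_k)^2;A_t]\,dt\le C\|Q\|^2.\tag{18}$$

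*Erasing $L$ blocks.* Fix either neuron. Let $r^\circ$ be its train with all spikes in $I_j$ removed, and put $Z_j=h_k(r)-h_k(r^\circ)$. Remove these spikes one at a time; there are at most $1+Lm/\tau$ of them. Cauchy–Schwarz gives

$$Z_j^2\le C\sum_{x\subseteq r\cap I_j}\Phi(r-x),\qquad\Phi(r)=\sum_{t\in r\cap I_j}\big(D_th_k(r-\delta_t)\big)^2.$$

By (17), (16) and (18), $\|Z_j\|^2\le C\|q_{j+L}-q_{j-1}\|^2$. Martingale increments are orthogonal, and each increment of $q$ occurs in $L+1$ of these differences. Therefore

$$\sum_j\|Z_j\|^2\le C\|q\|^2.\tag{19}$$

*Recovering the variance.* Let $d_j=h_j-h_{j-1}$. We have $h_j=h$ for $jm\ge T$, and $h_j\to Eh$ as $j\to-\infty$ by (15). So $\operatorname{Var}h=\sum_j\|d_j\|^2$. Write

$$M_j:=d_j+\dots+d_{j+L}=Z_j+\Psi_j,\qquad\Psi_j=h_{j+L}(r^\circ)-h_{j-1}(r).$$

Given $\mathcal F_{j-1}$, the variable $d_j$ is a centered function of block $j$, while $\Psi_j$ is a function of block $j+L$ alone. With $\kappa=(1-p)^{L/2}$, the conditional form of (15) gives $|E[d_j\Psi_j]|\le\kappa\|d_j\|\|\Psi_j\|$. Since $\|d_j\|^2=E[d_jM_j]$ and $\|\Psi_j\|\le\|M_j\|+\|Z_j\|$,

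$$\|d_j\|\le2\|Z_j\|+\kappa\|M_j\|.$$

Square and sum over $j$, using $\sum_j\|M_j\|^2=(L+1)\operatorname{Var}h$. This yields

$$\operatorname{Var}h\le8\sum_j\|Z_j\|^2+2(L+1)\kappa^2\operatorname{Var}h.$$

By the choice of $L$, the last term is at most $\frac12\operatorname{Var}h$. Together with (19), this proves (5). ∎

**Proof of Corollary 1**

We need the limit of $\mathcal I(J)/T$ at fixed $n$. The argument is the usual one for truncated convolution operators [13]. Let $\kappa^1,\dots,\kappa^d\in L^2(\mathbb R;\mathbb R^d)$ be the columns of the inverse Fourier transform of $\hat\Sigma^{1/2}$, and let $\kappa^l_t$ be $\kappa^l(\cdot-t)$ restricted to $[0,T]$. Then $\Sigma=\sum_l\int_{\mathbb R}\kappa^l_t\otimes\kappa^l_t\,dt$. Differentiating the log-determinant gives

$$\mathcal I(J)=\frac12\int_0^1\!\int_{\mathbb R}\sum_l\big\langle R_0\kappa^l_t,\,(S_0+\alpha R_0\Sigma R_0^*)^{-1}R_0\kappa^l_t\big\rangle\,dt\,d\alpha.$$

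The integrand is at most $C\sum_l\|\kappa^l_t\|^2$. Times $t\notin[0,T]$ therefore contribute at most $C\sum_l\int|\kappa^l(v)|^2\min(|v|,T)\,dv=o(T)$.

For $t=\beta T$ with $0<\beta<1$, shift the origin to $t$ and let $T\to\infty$. The truncated operators converge strongly to the corresponding convolutions. The inverses converge strongly too, because they are uniformly bounded. With $z=\chi\hat\Sigma\chi^*$, the sum over $l$ tends to

$$\frac1{2\pi}\int\frac{z(\omega)}{s(\omega)+\alpha z(\omega)}\,d\omega.$$

Bounded convergence in $(\alpha,\beta)$ gives $\mathcal I(J)/T\to\frac1{4\pi}\int\log(1+z/s)\,d\omega$, and (13) follows from (10). ∎
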